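# The Exact Rate of Chaos in Mean-field Chaos Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field chaos diffusion models (MF-CDMs) of Park, Kim and Alaa generate a point cloud with $N$ diffusing particles, each driven by an average over its neighbours within distance $R$. We determine how fast $M$ of these particles become independent. For every bounded measurable interaction kernel, the relative entropy per particle is $O(M/N^2+e^{-c\sqrt{\log N}}/N)$. For linear-plus-bounded drifts and strongly monotone kernels, we prove matching upper and lower bounds of order
$$\frac{M}{N^2}+\frac1N\exp\Big(-(R+o(1))\sqrt{2\log N/v_*}\Big),$$
where $v_*$ is an explicit variance. The second term is caused by isolated particles. It shows that the rate $M/N^2$, which is sharp for pairwise and for smooth interactions, fails for this model.

## 1 Introduction

Score-based generative models are hard to scale to data with many exchangeable components, such as dense point clouds. Park, Kim and Alaa (2024), henceforth PKA, treat a cloud as an interacting particle system and rely on *propagation of chaos*: a subcloud of $M$ points should resemble an independent sample from a mean-field law $\mu_t$. Their main guarantee of this kind, Theorem 4.2, concerns the relative entropy per particle $\mathcal H$. For $M\ll N\to\infty$ it reads
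$$\mathbb P\big[\mathcal H(\nu_t^{M,N}|\mu_t^{\otimes M})\ge\varepsilon\big]\lesssim \mathcal O(\varepsilon^{-\varepsilon^{-d}})\,\mathcal O\big(e^{-M\mathfrak f\varepsilon^2-M\mathfrak f\mathfrak h(R)}\big).\tag{1}$$

The right side does not involve $N$, and it is small only when $\varepsilon\gtrsim M^{-1/d}$. The theorem also assumes that the interaction is Wasserstein-Lipschitz, which a neighbourhood average is not. The sharpest general results give the rate $M/N^2$, for pairwise interactions (Lacker, 2023) and for smooth nonlinear ones (Arnese and Lacker, 2026). Neither applies here, because a neighbourhood average is discontinuous and its denominator has no positive lower bound.

We analyse this interaction without regularising it, and make two contributions.

- **Chaos without Regularity.** We replace (1) by a deterministic bound on path space, valid for all $1\le M\le N$. It needs no continuity of the kernel, no convexity and no log-Sobolev hypothesis.
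- **The Exact Rate.** We identify the contribution of isolated particles, including the constant in its exponent, and prove that both terms of the bound are necessary.

## 2 Mean-field Chaos Diffusion Models

### 2.1 Denoising Particle Dynamics

Fix $d\ge1$ and $T,R>0$. Let $\mathbb B(x,r)$ be the closed ball in $\mathbb R^d$, and put $\mathbb B_x=\mathbb B(x,R)$. The truncated convolution of PKA is
$$b_t(x,\pi)=\frac1{\pi(\mathbb B_x)}\int_{\mathbb B_x}B_t(x-y)\,\pi(dy),\tag{2}$$
with value $0$ if $\pi(\mathbb B_x)=0$. The denoising system is
$$dX_t^i=\big[a_t(X_t^i)+b_t(X_t^i,m_t)\big]dt+\sigma_t\,dW_t^i,\qquad m_t=\frac1N\sum_{j=1}^N\delta_{X_t^j},\tag{3}$$
with independent initial states of law $\mathcal N(0,I_d)$. Here $a$ collects the forward drift and the single-particle score network, and $B$ is the interaction network. Factors of $\sigma_t^2$ are absorbed into $a$ and $B$. We use the mean-field scaling, in which each particle has a drift of order one, and omit the powers of $N$ that the appendix of PKA attaches to the stacked score vector.

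We use the following assumptions. All coefficients are jointly Borel.

- **(A1)** For some $\Lambda\ge1$, we have $\Lambda^{-1}\le\sigma_t\le\Lambda$, and $|B_t(z)|\le\Lambda$ for $|z|\le R$. Moreover $a=a^0+a^1$, where $a_t^0$ is $\Lambda$-Lipschitz, $|a^0_t(0)|\le\Lambda$ and $|a^1|\le\Lambda$.
- **(A2)** $a_t^0(x)=\lambda_tx$ for scalars $\lambda_t$.
- **(A3)** There are $\kappa>0$ and $\varsigma\in\{\pm1\}$ such that $\varsigma\,(B_t(z)-B_t(z'))\cdot(z-z')\ge\kappa|z-z'|^2$ for all $t$ and $|z|,|z'|\le R$.

Assumption (A1) is in force throughout. Hypotheses (H2) and (H3) of PKA imply (A1) and (A3). Assumption (A2) is the form of the exact reverse drift for compactly supported data, when denoising stops at a positive noise level.

If $B_t$ is continuous and nonconstant on $\mathbb B(0,R)$, then (2) is not even uniformly continuous in $\pi$. To see this, place a tiny mass near $x-z$ or near $x-z'$, and the rest outside $\mathbb B_x$. The two measures are close in $\mathcal W_2$ and in total variation, but their averages differ by about $B_t(z)-B_t(z')$. The limit equation is nevertheless well posed.

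**Proposition 2.1 (Mean-field Limit).** *System (3) has a unique weak solution. So does*
$$dX_t=[a_t(X_t)+b_t(X_t,\mu_t)]dt+\sigma_t\,dW_t,\qquad \mu_t=\mathrm{Law}(X_t),\quad\mu_0=\mathcal N(0,I_d).$$

### 2.2 Chaotic Entropy

Let $\mu$ be the path law of the limit, and $\nu^{M,N}$ that of $(X^1,\dots,X^M)$. Write $H$ for the usual relative entropy, and set
$$\mathcal H_{M,N}=\sup_{t\le T}\frac1MH(\nu_t^{M,N}|\mu_t^{\otimes M}),\qquad \mathcal H^{\rm path}_{M,N}=\frac1MH(\nu^{M,N}|\mu^{\otimes M}).$$
By data processing, $\mathcal H_{M,N}\le\mathcal H^{\rm path}_{M,N}$. We ask:

> **Q1.** *What is the true order of these entropies as a function of $M$ and $N$?*

| Result | Interaction | Covers (2) | Entropy per particle |
|---|---|---|---|
| PKA, Theorem 4.2 | $\mathcal W_2$-Lipschitz, convex | assumption fails | bound (1) |
| Lacker (2023) | pairwise | no | $M/N^2$ |
| Arnese and Lacker (2026) | six bounded derivatives | no | $M/N^2$ |
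| Theorem 3.1 | (2), bounded measurable | yes | $M/N^2+e^{-c\sqrt{\log N}}/N$ |
| Theorem 3.2 | (2), with (A2) and (A3) | yes | matching bounds, exact $c$ |

**Table 1.** Guarantees for the chaotic entropy.

## 3 Mean-field Analysis of the Chaotic Entropy

**Theorem 3.1 (Chaos without Regularity).** *Under (A1), there are $c,C>0$ depending only on $d,T,R,\Lambda$ such that, for all $1\le M\le N$,*
$$\mathcal H^{\rm path}_{M,N}\le C\Big(\frac M{N^2}+\frac{e^{-c\sqrt{\log N}}}N\Big).$$

**Comparison with (1).** The entropy between two laws is a number. Theorem 3.1 shows that the probability in (1) is zero for every $\varepsilon>2C/N$, whatever $M$ is. Taking $M=N$ shows that the total entropy of the whole cloud stays bounded as $N\to\infty$.

Under (A2), define
$$\dot v_t=2\lambda_tv_t+\sigma_t^2,\quad v_0=1,\qquad v_*=\max_{t\le T}v_t,\qquad \epsilon_N=\exp\Big(-R\sqrt{2\log N/v_*}\Big).$$
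For example, $v_*=1$ for the variance-preserving choice $\lambda_t=-\sigma_t^2/2$.

**Theorem 3.2 (Exact Rate).** *Assume (A1) and (A2), and fix $\eta\in(0,1)$. There is $C$ such that, for all $1\le M\le N$,*
$$\mathcal H^{\rm path}_{M,N}\le C\Big(\frac M{N^2}+\frac{\epsilon_N^{1-\eta}}N\Big).$$
*If (A3) also holds, there are $c>0$ and $N_0$ such that, for all $N\ge N_0$ and $1\le M\le N$,*
$$\mathcal H_{M,N}\ge c\Big(\frac M{N^2}+\frac{\epsilon_N^{1+\eta}}N\Big).$$

**Two Sources of Entropy.** The first term comes from pair correlations. The second has the following heuristic explanation. Near the radius $r=\sqrt{2v_*\log N}$, a ball of radius $R$ is expected to contain about one particle. Its mass sits at its inner edge, where the density is about $e^{Rr/v_*}=1/\epsilon_N$ times the density at its centre. The expected number of particles with no neighbour is therefore about $\epsilon_N$, and each of them has a drift error of order one.

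**A Threshold in Cardinality.** Under (A1)–(A3), the rate $M/N^2$ holds when $M\ge N\epsilon_N^{1-\eta}$ and fails when $M\le N\epsilon_N^{1+\eta}$. For fixed $M$, it is off by a factor $N^{1-o(1)}$.

## 4 Consequences for Score Matching and Sampling

Suppose that the exact reverse SDE has noise $\sigma_t$ and a Borel drift satisfying $|g_t(x)|\le\Lambda(1+|x|)$, and that it carries $\zeta_T$ to the target $\zeta_0$. The score-matching loss per particle is
$$\mathcal J_N=\int_0^T\frac1{2\sigma_t^2}\,\mathbb E\big|a_t(X_t^1)+b_t(X_t^1,m_t)-g_t(X_t^1)\big|^2dt.$$

**Corollary 4.1 (Cardinality Error).** *Under (A1), for $N\ge2$,*
$$H(\mu_T|\zeta_0)\le H(\mu_0|\zeta_T)+2\mathcal J_N+Ce^{-c\sqrt{\log N}}/N.$$

Proposition 3.4 of PKA has a cardinality error of order $N^{-1/2}$, and its loss includes Jacobians. Here the error is $o(1/N)$ and no Jacobian is needed.

The proof of (1) works with empirical measures. For those, the covering factor $\varepsilon^{-\varepsilon^{-d}}$ can be replaced by a constant once the deviation is centred.

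**Corollary 4.2 (Concentration).** *Let $\mathfrak F$ be a countable class of Borel functions bounded by $1$, and let $\mathcal D=\sup_{f\in\mathfrak F}|M^{-1}\sum_{i\le M}f(X_t^i)-\mu_t(f)|$. Let $\bar{\mathcal D}$ be its mean for an independent sample from $\mu_t$. Under (A1), for all $\varepsilon>0$,*
$$\mathbb P(\mathcal D\ge\bar{\mathcal D}+\varepsilon)\le Ce^{-cM\varepsilon^2}.$$

## 5 Related Works

**Entropic Propagation of Chaos.** Our upper bounds use the entropy hierarchy of Lacker (2023). As in Arnese and Lacker (2026), we linearise the interaction and estimate a remainder. They also show that the sharp rate can fail for a Lipschitz drift built from $\mathcal W_1$. The failure in Theorem 3.2 has a different cause.

The use of exponential moments under the product law goes back to Jabin and Wang (2018). Our change of measure on short time intervals follows Jabir (2019), who assumes that each particle has a sub-Gaussian drift error of size $N^{-1/2}$. Isolated particles force us to control the sum of the squared errors instead. The closest such estimate is the occupancy bound of Belomestny and Morozova (2026) for histogram interactions. They use Poissonisation, at the cost of an additive $\log N$, whereas we use negative association.

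**Normalised Interactions.** Normalisation by local mass appears in the flocking model of Motsch and Tadmor (2011); see also Buttà et al. (2022). Kldiashvili, Rossi and Trussardi (2026) prove propagation of chaos for that model when the weights are bounded below. Other works treat regularised Nadaraya–Watson ratios (Arnese, 2025) and normalised Gaussian kernels (arXiv:2612.16942). We know of no earlier entropy rate for (2) on $\mathbb R^d$.

## 6 Conclusion

The chaotic entropy of MF-CDMs consists of a correlation term and an isolation term. The second dominates unless $M=N^{1-o(1)}$. Our results concern the continuous-time sampler without particle branching. The exact exponent requires (A2), and the lower bound concerns the supremum over time rather than a prescribed time.

## References

- M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.
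- M. Arnese. Regularity and propagation of chaos for conditional McKean–Vlasov equations. arXiv:2507.22222, 2025.
- M. Arnese, D. Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988, 2026.
- D. Belomestny, E. Morozova. Density-dependent McKean–Vlasov diffusions: subgaussian occupancy bounds and polynomial propagation of chaos. arXiv:2607.19583, 2026.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.
- P. Buttà, B. Goddard, T. M. Hodgson, M. Ottobre, K. J. Painter. Non-mean-field Vicsek-type models for collective behaviour. arXiv:2206.06776, 2022.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84, 2022.
- P.-E. Jabin, Z. Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. *Invent. Math.* 214, 2018.
- J.-F. Jabir. Rate of propagation of chaos for diffusive stochastic particle systems via Girsanov transformation. arXiv:1907.09096, 2019.
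- K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11, 1983.
- T. Kldiashvili, S. Rossi, L. Trussardi. On the uniform-in-time propagation of chaos for the Motsch–Tadmor model. arXiv:2610.21828, 2026.
- D. Lacker. On a strong form of propagation of chaos for McKean–Vlasov equations. *Electron. Commun. Probab.* 23, 2018.
- D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.* 4, 2023.
- S. Motsch, E. Tadmor. A new model for self-organized dynamics and its flocking behavior. *J. Stat. Phys.* 144, 2011.
- E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.
- S. Park, D. Kim, A. M. Alaa. Mean-field chaos diffusion models. *ICML*, 2024. arXiv:2406.05396.
- Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021.
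- H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 1975.
- *Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits.* arXiv:2612.16942, 2026.

## A Appendix

### A.1 Notations

The time change $t\mapsto\int_0^t\sigma_s^2ds$ preserves $v_*$ and $\mathcal J_N$, and it preserves the assumptions up to their constants. We therefore take $\sigma\equiv1$. Constants $c,C$ never depend on time or on the number of particles.

- $\mathbb P$ is the law of (3), and $\bar{\mathbb P}=\mu^{\otimes N}$. Their expectations are $\mathbb E$ and $\bar{\mathbb E}$, and $\|\cdot\|_r$ is the norm of $L^r(\bar{\mathbb P})$.
- $\mathcal F_t^k$ is generated by the first $k$ paths up to time $t$, and $H_k(t)$ is the entropy of $\mathbb P$ relative to $\bar{\mathbb P}$ on $\mathcal F_t^k$. We write $\nu_t=\nu_t^{1,N}$.
- At a fixed time $t$, which we often omit, put
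$$p(x)=\mu_t(\mathbb B_x),\qquad\bar b(x)=b_t(x,\mu_t),\qquad\psi(x,y)=\big(B_t(x-y)-\bar b(x)\big)\mathbf 1_{|x-y|\le R}.$$
 Then $|\psi|\le2\Lambda$ and $\int\psi(x,y)\mu_t(dy)=0$. By Girsanov's theorem $\mu_t$ is equivalent to Lebesgue measure, so $p$ is positive and continuous.
- Put $p_i=p(X^i)$ and $n_i=\#\{j:X^j\in\mathbb B_{X^i}\}\ge1$. The drift errors and their energy are
$$\Delta_i=b_t(X^i,m_t)-\bar b(X^i)=\frac1{n_i}\sum_j\psi(X^i,X^j),\qquad Y(U)=\sum_i|\Delta_i|^2\mathbf 1_{X^i\in U},\qquad Y=Y(\mathbb R^d).$$
- Tile $\mathbb R^d$ by half-open cubes $Q$ of diameter $R/2$, and put $Q^*=\bigcup_{x\in Q}\mathbb B_x$. Colour the cubes periodically with $J=J(d)$ colours so that the sets $Q^*$ of each colour are disjoint.
- $A^r$ is the closed $r$-neighbourhood of a set $A$.
- $\gamma$ is the law of $dG_t=a_t^0(G_t)dt+dW_t$ with $G_0\sim\mathcal N(0,I_d)$, and $\Pi_{s,t}$ is its transition kernel.
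- $\bar\Phi(l)$ is the standard Gaussian upper tail, and $\ell=\bar\Phi^{-1}$. For $l,y\ge0$ we have the elementary bounds
$$e^{ly-y^2/2}\le\bar\Phi(l-y)/\bar\Phi(l)\le e^{y(1+l)}.\tag{4}$$

### A.2 Standard Facts and Lemmas

**(F1)** Projection of the drift and Girsanov's theorem give (see Lacker, 2023)
$$H_k(t)=\frac12\int_0^t\sum_{i\le k}\mathbb E\big|\mathbb E[\Delta_i(s)\mid\mathcal F_s^k]\big|^2ds.$$
If $\pi$ is the conditional law of $X_t^{k+1}$ given $\mathcal F_t^k$, the chain rule and data processing give $\mathbb EH(\pi|\mu_t)\le H_{k+1}(t)-H_k(t)$. For an exchangeable law and a product reference, the entropy of the $k$-marginal divided by $k$ is nondecreasing in $k$.

**(F2)** For probability measures $\pi,\pi'$, let $\mathsf h$ be the measure $(\sqrt{d\pi}-\sqrt{d\pi'})^2$. Its mass is at most $H(\pi|\pi')$, and at most the mass of $|\pi-\pi'|$. By Cauchy–Schwarz,
$$|\pi-\pi'|(U)^2\le2(\pi(U)+\pi'(U))\,\mathsf h(U).$$

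**(F3)** (Borell, 1975.) If $\pi$ is the image of a Gaussian measure under a map that is $L$-Lipschitz along Cameron–Martin directions, then $\ell(\pi(A^r))\le\ell(\pi(A))-r/L$.

**(F4)** (Joag-Dev and Proschan, 1983.) If $(k_j)$ is multinomial and the $f_j$ are nonnegative and nondecreasing, then $E\prod_jf_j(k_j)\le\prod_jEf_j(k_j)$.

**(F5)** (Nelson, 1973.) If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, $\varrho\ge0$, then $E|f(\xi)g(\xi')|\le\|f(\xi)\|_{L^{1+\varrho}}\|g(\xi')\|_{L^{1+\varrho}}$.

**(F6)** (Witsenhausen, 1975.) The maximal correlation of a pair $(\xi,\xi')$ is $\sup_{f,g}\mathrm{Corr}(f(\xi),g(\xi'))$. For i.i.d. pairs $(\xi_i,\xi_i')$, the vectors $(\xi_i)_{i\le N}$ and $(\xi'_i)_{i\le N}$ have the same maximal correlation as one pair.

The next lemma is the Neyman–Pearson argument familiar from Gaussian differential privacy (Dong, Roth and Su, 2022).

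**Lemma A.1 (Change of Drift).** *Suppose $P,P'$ are related by a Girsanov change of drift $e_t$ with $\int|e_t|^2dt\le K^2$. Then $|\ell(P(A))-\ell(P'(A))|\le K$ for every event $A$ with $0<P(A)<1$.*

*Proof.* Write $dP'/dP=\exp(\mathcal M-\langle\mathcal M\rangle/2)$. Let $\mathcal M'=\mathcal M+(K^2-\langle\mathcal M\rangle)^{1/2}\xi$, with $\xi$ an independent standard normal. Its Laplace transform shows that $\mathcal M'\sim\mathcal N(0,K^2)$ under $P$. Moreover $P'(A)=E_P[\mathbf 1_Ae^{\mathcal M'-K^2/2}]$. Among events of given probability, this is largest for an upper level set of $\mathcal M'$. Hence $P'(A)\le\bar\Phi(\ell(P(A))-K)$. Exchange $P$ and $P'$ to finish. ∎

**Proof of Proposition 2.1.** Adding a bounded measurable drift to a Lipschitz SDE preserves weak existence and uniqueness, which settles (3).

For the limit, note that
$$\pi(\mathbb B_x)\big(b(x,\pi)-b(x,\pi')\big)=\int_{\mathbb B_x}\big(B(x-y)-b(x,\pi')\big)(\pi-\pi')(dy).$$
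By symmetry, $|b(x,\pi)-b(x,\pi')|\le2\Lambda|\pi-\pi'|(\mathbb B_x)/\max(\pi(\mathbb B_x),\pi'(\mathbb B_x))$. By (F2), its square is at most $16\Lambda^2\mathsf h(Q^*)/\pi(Q)$ for $x\in Q$. Summing over cubes gives
$$\int|b(x,\pi)-b(x,\pi')|^2\pi(dx)\le16\Lambda^2J\,\mathsf h(\mathbb R^d).\tag{5}$$

We now iterate as in Lacker (2018). Let $\Psi\pi$ be the path law with drift $a_t+b_t(\cdot,\pi_t)$ and initial law $\mu_0$. Set $\pi^0=\gamma$ and $\pi^{n+1}=\Psi\pi^n$. Let $h_n(t)$ be the entropy of $\pi^n$ relative to $\pi^{n+1}$ on $[0,t]$. Girsanov's theorem and (5) give $h_n(t)\le C\int_0^th_{n-1}$, so $h_n(T)\le C^{n+1}/n!$. By Pinsker's inequality, $\pi^n$ converges in total variation to some $\mu$.

By (5) and the boundedness of $b$,
$$H(\pi^{n+1}|\Psi\mu)\le C\|\pi^{n+1}-\pi^n\|_{TV}+C\|\pi^n-\mu\|_{TV}\to0.$$
Thus $\Psi\mu=\mu$. For two fixed points, the same entropy inequality and Grönwall's lemma give uniqueness. ∎

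### A.3 Growth of Small Sets

**Lemma A.2.** *Uniformly in $t$ and $Q$,*
$$\int_Q\frac{d\mu_t}{p}\le Ce^{-c\,\ell(\mu_t(Q))},\qquad \ell(\mu_t(Q))\ge c\,\mathrm{dist}(0,Q)-C.$$
*In particular, $S:=\sup_t\int d\mu_t/p<\infty$.*

*Proof.* **Step 1: the Lipschitz diffusion.** There is $C_1\ge1$ such that, for $\delta=t-s\le1$ and $\Pi=\Pi_{s,t}$,
$$\ell(\gamma_t(A^r))\le\ell(\gamma_t(A))-\frac r{C_1},\qquad\ell(\Pi(z,A^r))\le\ell(\Pi(z,A))-\frac r{C_1\sqrt\delta},\tag{6}$$
$$|\ell(\Pi(z,A))-\ell(\Pi(z',A))|\le C_1|z-z'|/\sqrt\delta.\tag{7}$$
The bounds (6) follow from (F3) and Grönwall's lemma.

For (7) we couple by a change of measure, as in Arnaudon, Thalmaier and Wang (2006). If $G_s=z$, the process $G_u+(t-u)(z'-z)/\delta$ starts at $z'$ and ends at $G_t$. It solves the same SDE with an extra drift bounded by $(\Lambda+1/\delta)|z-z'|$. Lemma A.1 gives (7).

Apply (6) to a fixed ball that has $\gamma_t$-mass at least $1/2$ for all $t$. This shows that $\gamma_t$ has Gaussian tails. The drifts of $\mu$ and $\gamma$ differ by at most $2\Lambda$, so by Lemma A.1 the same holds for $\mu_t$. This proves the second assertion.

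**Step 2: reduction.** Put
$$r=R/2,\qquad\theta=\frac1{2C_1(1+C_1)^2},\qquad g=\frac{\theta r}{C_1},$$
and fix $\delta\le1$ with $4\Lambda\sqrt\delta\le g/4$. We claim that, if $L=\ell(\mu_t(Q))$ exceeds a constant $L_0$, then
$$\ell(\mu_t(Q^r))\le L-g/4.\tag{8}$$
Since $Q^r\subset\mathbb B_x$ for $x\in Q$, the bounds (8) and (4) give the first assertion when $L>L_0$. When $L\le L_0$, it follows from $\int_Qd\mu_t/p\le1$.

For $t\le\delta$, (8) follows from (6) and two uses of Lemma A.1. For $t>\delta$, put $s=t-\delta$ and $\mu'=\mu_s\Pi$. By Lemma A.1,
$$|\ell(\mu'(A))-\ell(\mu_t(A))|\le2\Lambda\sqrt\delta.\tag{9}$$

**Step 3: few points reach $Q$ easily.** Let $E=\{z:\ell(\Pi(z,Q))\le\theta\sqrt\delta L\}$, and suppose that $\mu_s(E)\ge\mu'(Q)/2$. Lemma A.1 then gives $\ell(\gamma_s(E))\le L+O(1)$. With $w=\theta\delta L$, the bounds (6) and (7) give
$$\ell(\gamma_s(E^w))\le(1-\theta\delta/C_1)L+O(1),\qquad\ell(\Pi(z,Q))\le(1+C_1)\theta\sqrt\delta L\quad(z\in E^w).$$
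Now $\gamma_t(Q)\ge\int_{E^w}\Pi(z,Q)\gamma_s(dz)$ and $\ell(\gamma_t(Q))=L+O(1)$. Taking logarithms,
$$L^2\le\Big(1-\frac{\theta\delta}{C_1}\Big)^2L^2+(1+C_1)^2\theta^2\delta L^2+O(L)\le\Big(1-\frac{\theta\delta}{2C_1}\Big)L^2+O(L).$$
This is false for large $L$. Hence $\int_{E^c}\Pi(z,Q)\mu_s(dz)\ge\mu'(Q)/2$.

**Step 4: growth.** For $z\notin E$, the bounds (6) and (4) give $\Pi(z,Q^r)\ge c\,e^{gL}\,\Pi(z,Q)$. Step 3 then gives $\mu'(Q^r)\ge c\,e^{gL}\mu'(Q)$. By the upper bound in (4), $\ell(\mu'(Q^r))\le\ell(\mu'(Q))-g/2$ for large $L$. Two uses of (9) give (8). ∎

### A.4 Drift Errors and Change of Measure

**Lemma A.3.** *For every $N\ge1$, every $t$ and every Borel set $U$,*
$$\bar{\mathbb E}Y(U)\le C\int_U\frac{d\mu_t}p,\qquad\bar{\mathbb E}e^{cY}\le e^S.$$

*Proof.* Condition on $X^i$ and on the indices of its neighbours. The $n_i-1$ other neighbours are i.i.d. with law $\mu_t(\cdot\mid\mathbb B_{X^i})$, under which $\psi(X^i,\cdot)$ is centred and bounded. By Hoeffding's inequality, there is $c_0=c_0(d,\Lambda)$ such that
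$$\bar{\mathbb E}\big[e^{c_0n_i|\Delta_i|^2}\mid X^i,n_i\big]\le2.\tag{10}$$
Since $n_i-1$ is binomial given $X^i$,
$$\bar{\mathbb E}[1/n_i\mid X^i]=\frac{1-(1-p_i)^N}{Np_i}.\tag{11}$$
These two facts give the first assertion.

All particles in a cube are neighbours of one another, so $\sum_{X^i\in Q}1/n_i\le1$. By convexity,
$$e^{c_0Y(Q)}\le1+\sum_{X^i\in Q}\frac{e^{c_0n_i|\Delta_i|^2}-1}{n_i}.$$

Take finitely many cubes of one colour, and condition on which indices fall in each $Q^*$. Let $k_Q$ be their number. The configurations in different sets $Q^*$ are then independent, and each is i.i.d. with law $\mu_t(\cdot\mid Q^*)$. For $x\in Q$, replacing $\mu_t$ by this law does not change $\bar b(x)$. So (10) and (11) apply within $Q^*$, and the conditional mean of $e^{c_0Y(Q)}$ is at most $1+h_Q(k_Q)$, where
$$h_Q(k)=\int_Q\Big[1-\Big(1-\frac{p(x)}{\mu_t(Q^*)}\Big)^k\Big]\frac{\mu_t(dx)}{p(x)}\le\int_Q\frac{d\mu_t}p.$$
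The function $h_Q$ is nondecreasing. By conditional independence and (F4),
$$\bar{\mathbb E}\prod_Qe^{c_0Y(Q)}\le\prod_Q\big(1+\bar{\mathbb E}h_Q(k_Q)\big)\le\exp\sum_Q\int_Q\frac{d\mu_t}p.$$
Monotone convergence and Hölder's inequality over the colours give the second assertion, with $c=c_0/J$. ∎

Let $Z_t=d\mathbb P/d\bar{\mathbb P}$ on $\mathcal F_t^N$, and $Z_{s,t}=Z_t/Z_s$.

**Lemma A.4.** *For each $r\in\mathbb R$ there is $\delta_r>0$ such that $\bar{\mathbb E}Z_{s,t}^r\le C$ whenever $0\le t-s\le\delta_r$. There is also $q\ge2$, independent of $N$, such that for every random variable $F$ and every $s$,*
$$\mathbb E|F|\le C\|F\|_q,\qquad\bar{\mathbb E}[Z_s|F|]\le C\|F\|_q.\tag{12}$$

*Proof.* The martingale part of $\log Z$ has quadratic variation $\int Y_udu$. By Cauchy–Schwarz,
$$\bar{\mathbb E}Z_{s,t}^r\le\Big(\bar{\mathbb E}\exp\Big(|2r^2-r|\int_s^tY_u\,du\Big)\Big)^{1/2}.$$
Jensen's inequality in time and Lemma A.3 give the first assertion.

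Following Jabir (2019), take $0=t_0<\dots<t_n=T$ with steps at most $\delta_2$. Let $\mathbb P_j=Z_{t_j,T}\bar{\mathbb P}$, the law under which the particles interact only after time $t_j$. Then $d\mathbb P_j/d\mathbb P_{j+1}=Z_{t_j,t_{j+1}}$, and $\mathbb P_{j+1}=\bar{\mathbb P}$ on $\mathcal F^N_{t_{j+1}}$. Hence $\mathbb E_j|F|\le C(\mathbb E_{j+1}F^2)^{1/2}$. Iterating gives the first bound in (12), with $q=2^n$. By duality $\|Z_T\|_{q/(q-1)}\le C$, and the same then holds for its conditional expectation $Z_s$. ∎

In particular, $\mathbb EY\le C$ and $H_N(T)\le C$.

### A.5 The Truncated Entropy Hierarchy

Put
$$k_*=\big\lceil Ne^{-(\log N)^{3/4}}\big\rceil,\qquad\alpha=(\log N)^2/k_*=N^{-1+o(1)}.$$
Call a cube *heavy* at time $t$ if $\mu_t(Q)\ge\alpha$. Let $U_t$ be the union of the other cubes, and set $\tau_N=\sup_t\mathbb EY_t(U_t)$.

**Proposition A.5.** *For all $1\le M\le N$, we have $\mathcal H^{\rm path}_{M,N}\le C\big(M/N^2+k_*/N^2+\tau_N/N\big)$.*

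*Proof.* Since $H_N(T)\le C$, we may assume that $N$ is large. Fix $t$ and $k_*\le k<N$. Call $i\le k$ *heavy* if $X^i$ lies in a heavy cube, so that $p_i\ge\alpha$. A superscript $(k)$ marks quantities computed from the first $k$ particles only.

Let $\mathcal G$ be the event on which:

- every heavy $i$ satisfies $|n_i/(Np_i)-1|\le\sqrt{k_*/N}$ and $n_i^{(k)}\le3kp_i$;
- every heavy cube $Q$ contains at most $2k\mu_t(Q)$ of the first $k$ particles.

There are at most $N$ heavy cubes, and $k_*\alpha=(\log N)^2$. Chernoff's bound gives $\bar{\mathbb P}(\mathcal G^c)\le CNe^{-c(\log N)^2}$. By (12), $\mathbb P(\mathcal G^c)$ decays faster than every power of $N$. All terms below are bounded by a fixed power of $N$, so $\mathcal G^c$ contributes $O(N^{-2})$.

We bound the integrand in (F1). By Jensen's inequality and exchangeability, the indices that are not heavy contribute at most $k\tau_N/N$. For heavy $i$, write
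$$\Delta_i=\Delta_i\Big(1-\frac{n_i}{Np_i}\Big)+\frac{n_i^{(k)}\Delta_i^{(k)}}{Np_i}+\frac1{Np_i}\sum_{j>k}\psi(X^i,X^j).\tag{13}$$

On $\mathcal G$, the first term contributes at most $C(k_*/N)(k/N)\mathbb EY\le Ck^2/N^2$. The second contributes at most $C(k/N)^2\mathbb EY^{(k)}\le Ck^2/N^2$, by Lemma A.3 for $k$ particles and (12).

For the third term, let $\pi$ be as in (F1), and let $\mathsf h$ be the measure in (F2) for $(\pi,\mu_t)$. The conditional mean of this term given $\mathcal F_t^k$ is
$$V_i=\frac{1-k/N}{p_i}\int\psi(X^i,y)(\pi-\mu_t)(dy).$$
We have
$$(1-k/N)\,\pi(\mathbb B_{X^i})\le\frac1N\mathbb E[n_i\mid\mathcal F_t^k]\le2p_i+\mathbb P(\mathcal G^c\mid\mathcal F_t^k).$$
So (F2) gives
$$|V_i|^2\le C\,\mathsf h(\mathbb B_{X^i})/p_i+CN^2\,\mathbb P(\mathcal G^c\mid\mathcal F_t^k).$$
On $\mathcal G$, the number of particles in each cube cancels the small denominator:
$$\sum_{i\text{ heavy}}\frac{\mathsf h(\mathbb B_{X^i})}{p_i}\le\sum_{Q\text{ heavy}}2k\mu_t(Q)\frac{\mathsf h(Q^*)}{\mu_t(Q)}\le2kJ\,H(\pi|\mu_t).$$

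Combining these estimates with (F1), for almost every $t$,
$$H_k'\le Cs_k+Ck(H_{k+1}-H_k),\qquad s_k=k^2/N^2+k\tau_N/N.\tag{14}$$
Since $k(s_{k+1}-s_k)\le3s_k$, the functions $u_k(t)=C_2e^{(3C+1)t}s_k$ satisfy the reverse inequality when $C_2\ge C$. Increase $C_2$ so that $H_N\le u_N$.

If $H_{k+1}\le u_{k+1}$ on $[0,T]$, then $(H_k-u_k)'\le-Ck(H_k-u_k)$. As $H_k(0)=0$, this gives $H_k\le u_k$. Downward induction proves the claim for $M\ge k_*$. For $M<k_*$, use $H_M/M\le H_{k_*}/k_*$. ∎

**Proof of Theorem 3.1.** By Lemma A.2 and $\ell(\alpha)\sim\sqrt{2\log N}$,
$$\int_{U_t}\frac{d\mu_t}p\le Ce^{-c\ell(\alpha)/2}\sum_Qe^{-c\ell(\mu_t(Q))/2}\le Ce^{-c'\sqrt{\log N}}.$$
Put $F=Y(U_t)$. By (12), Cauchy–Schwarz and Lemma A.3,
$$\mathbb EF\le C\big(\bar{\mathbb E}F\cdot\bar{\mathbb E}F^{2q-1}\big)^{1/(2q)}\le Ce^{-c''\sqrt{\log N}}.$$
The ratio $k_*/N$ is of smaller order, so Proposition A.5 finishes the proof. ∎

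### A.6 The Tail of the Cloud

In this section and the next, assume (A2). Then $\gamma_t=\mathcal N(0,v_tI)$. Driving $X$ and $G$ by the same noise and initial state, we have $X=G+V$, where $V$ is uniformly bounded and uniformly Lipschitz in time.

**Lemma A.6 (Local Profile).** *Fix $\rho>0$. As $|x|\to\infty$, uniformly in $t$ and in $h$ from a bounded set,*
$$\log\mu_t(\mathbb B(x,\rho))=-|x|^2/(2v_t)+O(|x|),\tag{15}$$
$$\log\frac{\mu_t(\mathbb B(x+h,\rho))}{p_t(x)}=\frac{(\rho-R)|x|-h\cdot x}{v_t}+o(|x|).\tag{16}$$
*If $|t-t'|\le|x|^{-3}$, then also $\log p_{t'}(x)=\log p_t(x)+o(|x|)$.*

*Proof.* Lemma A.1 gives $\ell(\mu_t(\mathbb B(x,\rho)))=|x|/\sqrt{v_t}+O(1)$, which is (15).

Fix $\delta\in(0,1)$. Let $f$ be the density of $\gamma_t$ if $t\le\delta$, and of $\mu_s\Pi_{s,t}$ with $s=t-\delta$ otherwise. By Lemma A.1 and (4), replacing $\mu_t$ by $f$ changes the left side of (16) by at most $C\sqrt\delta|x|$, with $C$ independent of $\delta$. It therefore suffices to prove
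$$\nabla\log f(x)=-x/v_t+O_\delta(\sqrt{1+|x|}).\tag{17}$$
Indeed, (17) gives (16) for $f$ by integration, and we then let $\delta\to0$.

For $t\le\delta$, (17) is clear. Otherwise put $\mathfrak m=\exp\int_s^t\lambda$ and $w=v_t-\mathfrak m^2v_s\asymp\delta$. Let $\phi_w$ be the density of $\mathcal N(0,wI)$, and put $\xi=\mathfrak mG_s$. Then $f(x)=E\phi_w(x-\xi-\mathfrak mV_s)$, so
$$\nabla\log f(x)=-\tilde E[x-\xi-\mathfrak mV_s]/w,$$
where $\tilde E$ is the expectation tilted by $\phi_w(x-\xi-\mathfrak mV_s)$.

Under the tilt by $\phi_w(x-\xi)$ instead, $\xi$ has law $\mathcal N(\xi_*,\tau I)$, with $\xi_*=(1-w/v_t)x$ and $\tau=w(1-w/v_t)$. The logarithms of the two weights differ by at most $C_\delta(1+|x|+|\xi-\xi_*|)$. Bounding the ratio of the normalising constants by Jensen's inequality, we obtain
$$\tilde E\exp\big(|\xi-\xi_*|^2/(4\tau)\big)\le e^{C_\delta(1+|x|)}.$$
Hence $\tilde E|\xi-\xi_*|\le C_\delta\sqrt{1+|x|}$, and (17) follows.

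Finally, for fixed $\rho<R$ and $|t-t'|\le|x|^{-3}$,
$$p_{t'}(x)\ge\mu_t(\mathbb B(x,R-\rho))-P(|X_t-X_{t'}|>\rho).$$
The last probability is at most $Ce^{-c\rho^2|x|^3}$, which is negligible by (15). Apply (16), let $\rho\to0$, and exchange $t$ and $t'$. ∎

We record three consequences, all uniform in $t$. First, let $U$ be a Borel subset of a fixed bounded set. Covering it by boundedly many small balls gives, uniformly in $U$,
$$\log\frac{\mu_t(x+U)}{p_t(x)}\le\frac{\sup_{h\in U}(-h\cdot x)-R|x|}{v_t}+o(|x|).\tag{18}$$

Second, for $\rho<R$ and $y\in\mathbb B(x,\rho)$, we have $\mathbb B(x,R-\rho)\subset\mathbb B_y\subset\mathbb B(x,R+\rho)$. Hence
$$e^{-R|x|/v_t-o(|x|)}\le\int_{\mathbb B(x,\rho)}\frac{d\mu_t}p\le e^{-(R-2\rho)|x|/v_t+o(|x|)}.\tag{19}$$

Third, put $e_x=x/|x|$. If $|h|\le R$ and $|h+Re_x|\ge\rho$, then $-h\cdot e_x\le R-\rho^2/(2R)$. By (18), if $y\sim\mu_t(\cdot\mid\mathbb B_x)$, then $x-y-Re_x\to0$ in probability. If (A3) holds, averaging it over $z'=x-y$ gives, uniformly in $|z|\le R$,
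$$\varsigma\,\big(\bar b(x)-B_t(z)\big)\cdot(Re_x-z)\ge\kappa|Re_x-z|^2-o(1).\tag{20}$$

Transferring an estimate by (12) loses a fixed power, which would destroy the constant in $\epsilon_N$. For observables of the tail, the loss can be made arbitrarily small.

**Lemma A.7 (Transfer in the Tail).** *Fix $\eta\in(0,1)$. Let $\mu_t(A)\le N^{-1/2}$. Let $F\ge0$ be a function of the particles that lie in $A$ at time $t$, with $\bar{\mathbb E}e^{cF}\le C$. Then*
$$\mathbb EF\le C_\eta(\bar{\mathbb E}F)^{1-\eta}+C_\eta N^{-c_\eta},\qquad\bar{\mathbb E}F\le C_\eta(\mathbb EF)^{1-\eta}+C_\eta N^{-c_\eta}.$$

*Proof.* By Lemma A.4, choose $\delta$ so that $\|Z_{s,t}^{\pm1/\eta}\|_{2q}\le C$ for $s=(t-\delta)_+$. Put $\mathbb E'[\cdot]=\bar{\mathbb E}[Z_s\,\cdot\,]$, so that $\mathbb EF=\mathbb E'[Z_{s,t}F]$. By Hölder's inequality,
$$\mathbb EF\le(\mathbb E'F)^{1-\eta}\,\mathbb E'[Z_{s,t}^{1/\eta}F]^\eta,\qquad\mathbb E'F\le(\mathbb EF)^{1-\eta}\,\mathbb E'[Z_{s,t}^{1-1/\eta}F]^\eta.$$
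The last factor in each bound is bounded, by (12). It remains to show that $|\mathbb E'F-\bar{\mathbb E}F|\le CN^{-c}$. This is trivial if $s=0$, so let $t-s=\delta$.

The correlation coefficient of $G_s$ and $G_t$ is at most some $\varrho<1$, uniformly in $t$. Choose $r_0>1$ with $r=r_0^2(1+\varrho)<2$. The density $d\mu/d\gamma$ has moments of all positive and negative orders. Applying Hölder's inequality, then (F5), then Hölder's inequality again gives
$$E_\mu|f(X_s)g(X_t)|\le C\|f\|_{L^r(\mu_s)}\|g\|_{L^r(\mu_t)}.$$

Let $\tilde X_t$ equal $X_t$ on $\{X_t\in A\}$, and a cemetery point otherwise. Up to an additive constant, a function of $\tilde X_t$ is a function $g(X_t)$ with $g=0$ off $A$. For such $g$,
$$\|g\|_{L^r}\le\mu_t(A)^{1/r-1/2}\|g\|_{L^2},\qquad\mathrm{Var}(g)\ge(1-\mu_t(A))\|g\|_{L^2}^2.$$
So the maximal correlation of $(X_s,\tilde X_t)$ is at most $CN^{-c}$.

By (F6) and the Markov property, $F_0=\bar{\mathbb E}[F\mid\mathcal F_s^N]-\bar{\mathbb E}F$ satisfies $\|F_0\|_2\le CN^{-c}$. Since $\|F_0\|_{2q}\le C$, interpolation gives $\|F_0\|_q\le CN^{-c'}$. Finally, $\mathbb E'F-\bar{\mathbb E}F=\bar{\mathbb E}[Z_sF_0]$, and (12) applies. ∎

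**Proof of the upper bound in Theorem 3.2.** Let $\eta<1/4$, let $N$ be large, and put $r_t=(1-\eta)\sqrt{2v_t\log N}$. Each cube contains a ball of fixed radius. By (15), every cube meeting $\{|x|<r_t\}$ is therefore heavy. Hence $Y(U_t)\le F:=Y(\{|x|\ge r_t\})$.

The variable $F$ depends only on the particles in $A=\{|x|\ge r_t-R\}$, and $\mu_t(A)\le N^{-(1-\eta)^2+o(1)}\le N^{-1/2}$. Cover $\{|x|\ge r_t\}$ by a lattice of balls of small radius. Lemma A.3 and (19) give
$$\bar{\mathbb E}F\le Ce^{-(1-\eta)Rr_t/v_t}\le C\epsilon_N^{(1-\eta)^2}.$$
By Lemma A.7, $\tau_N\le C\epsilon_N^{(1-\eta)^3}$. Also $k_*/N\le C\epsilon_N$. Apply Proposition A.5 and rename $\eta$. ∎

### A.7 Lower Bounds

Assume (A1)–(A3), and put $L_t\varphi=(a_t+\bar b_t)\cdot\nabla\varphi+\frac12\mathrm{tr}\,\nabla^2\varphi$.

**Proposition A.8 (Isolated Particles).** *For every $\eta>0$ and all large $N$, we have $\sup_tH(\nu_t|\mu_t)\ge\epsilon_N^{1+\eta}/N$.*

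*Proof.* **Step 1: a region of isolation.** Fix a unit vector $e$, a small $\rho>0$, and a time $t_0$ with $v_{t_0}=v_*$. By continuity and (15), there is $r=r_N\sim\sqrt{2v_*\log N}$ such that
$$Np_{t_0}(re)=e^{-3\rho u},\qquad u:=r/v_*.$$
Note that $e^{-Ru}=\epsilon_N^{1+o(1)}$. Put $x_0=re$, and let $I\subset[0,T]$ be an interval of length $r^{-3}$ containing $t_0$.

Fix $\theta\in(0,1)$ with $2\Lambda\sqrt{2\theta}\le\kappa R/4$. Define
$$D=\mathbb B(x_0,\rho),\qquad\Gamma=\{x\in D:e\cdot(x_0-x)\ge(1-\theta)\rho\},\qquad D_0=\mathbb B\big(x_0-(1-\tfrac\theta2)\rho e,\tfrac{\theta\rho}4\big)\subset\Gamma.$$
Put $A=\mathbb B(x_0,R+\rho)$ and $R'=R+2\rho$. Uniformly in $t\in I$, Lemma A.6 and (18) give $N\mu_t(A)=e^{-(2\rho+o(1))u}$ and
$$\begin{aligned}N\bar{\mathbb P}(X^1\in D)&=e^{-(R'+o(1))u},&N\bar{\mathbb P}(X^1\in D_0)&=e^{-(R'+\theta\rho/4+o(1))u},\\N\bar{\mathbb P}(X^1\in D\setminus\Gamma)&\le e^{-(R'+\theta\rho-o(1))u},&N\bar{\mathbb P}(X^1\in D,\,n_1\ge2)&\le e^{-(R'+2\rho-o(1))u}.\end{aligned}\tag{21}$$

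Each left side is the mean of a count that depends only on the particles in $A$. Each count is bounded by the number of those particles, a binomial variable of mean at most $1$. So Lemma A.7 applies with arbitrarily small $\eta$. Since $u\asymp\sqrt{\log N}$, its error $N^{-c_\eta}$ is negligible. Thus (21) also holds under $\mathbb P$.

**Step 2: the drift error has a sign.** Let $\varphi(x)=(\rho^2-|x-x_0|^2)_+^3$. On $\Gamma$, the direction of $\nabla\varphi$ is within $\sqrt{2\theta}$ of $e$. On $D_0$, we have $|\nabla\varphi|\ge c$.

If $X^1\in\Gamma$ and $n_1=1$, then $\Delta_1=B_t(0)-\bar b(X^1)$. By (20) with $z=0$, we have $-\varsigma\Delta_1\cdot e\ge\kappa R/2$ for large $N$. Hence $-\varsigma\nabla\varphi(X^1)\cdot\Delta_1\ge\kappa R|\nabla\varphi(X^1)|/4$ on this event. By (21) under $\mathbb P$,
$$\begin{aligned}-\varsigma N\,\mathbb E[\nabla\varphi(X^1)\cdot\Delta_1]&\ge cN\mathbb P(X^1\in D_0)-CN\mathbb P(X^1\in D\setminus\Gamma)-CN\mathbb P(X^1\in D,n_1\ge2)\\&\ge e^{-(R'+\theta\rho/4+o(1))u}.\end{aligned}$$

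**Step 3: the marginal detects it.** By Itô's formula,
$$\frac d{dt}(\nu_t-\mu_t)(\varphi)=(\nu_t-\mu_t)(L_t\varphi)+\mathbb E[\nabla\varphi(X^1)\cdot\Delta_1].$$
Integrate over $I$, using $|L_t\varphi|\le Cr\mathbf 1_D$ and $|I|=r^{-3}=e^{-o(u)}$. This gives
$$\sup_{t\in I}N|\nu_t-\mu_t|(D)\ge e^{-(R'+\theta\rho/4+o(1))u}.$$
By (F2) and (21),
$$\sup_{t\in I}NH(\nu_t|\mu_t)\ge\sup_{t\in I}\frac{(N|\nu_t-\mu_t|(D))^2}{2N(\nu_t+\mu_t)(D)}\ge e^{-(R'+\theta\rho/2+o(1))u}.$$
Choosing $\rho<\eta R/3$ proves the claim. ∎

**Proposition A.9 (Pair Correlations).** *For large $N$ and all $2\le M\le N$, we have $\sup_tH(\nu_t^{M,N}|\mu_t^{\otimes M})\ge cM^2/N^2$.*

*Proof.* **Step 1: a source of correlation.** For $\varphi,\chi\in C_c^\infty$, put
$$\Theta_t(\varphi,\chi)=\iint\frac{\nabla\varphi(x)\cdot\psi(x,y)}{p(x)}\chi(y)\,\mu_t(dx)\mu_t(dy).$$
We find $\varphi_1,\varphi_2$, independent of $N$, such that
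$$-\varsigma\big[\Theta_t(\varphi_1,\varphi_2)+\Theta_t(\varphi_2,\varphi_1)\big]\ge c\qquad\text{for all }t.\tag{22}$$

Let $e$ be a unit vector, $x_1=re$ and $x_2=x_1-Re$. Take $\varphi_1$ radial about $x_1$, equal to $1$ on $\mathbb B(x_1,R/8)$ and to $0$ off $\mathbb B(x_1,R/4)$, with negative radial derivative in between. Take $0\le\varphi_2\le1$, equal to $1$ on $\mathbb B(x_2,\rho/2)$ and to $0$ off $\mathbb B(x_2,\rho)$.

Suppose that $\nabla\varphi_1(x)\ne0$, $\varphi_2(y)\ne0$ and $|x-y|\le R$. For $z=x-y$ and $r\to\infty$, we have $Re_x-z=x_1-x+(y-x_2)+o(1)$. By (20),
$$-\varsigma\,\psi(x,y)\cdot(x_1-x)\ge\kappa(R/8-\rho)^2-2\Lambda\rho-o(1).$$
Fix $\rho\le R/32$ so small that the limit of the right side is positive. For large $r$, the integrand of $-\varsigma\Theta_t(\varphi_1,\varphi_2)$ is then nonnegative.

Restrict the integral to $x\in\mathbb B(x_1-3Re/16,\rho)$ and $y\in\mathbb B(x_2,\rho/2)$, where $|x-y|\le R$ and $|\nabla\varphi_1(x)|\ge c$. With $u=r/v_t$, the bounds (16) and (19) give
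$$-\varsigma\Theta_t(\varphi_1,\varphi_2)\ge p(x_1)\,e^{-(R+o(1))u}.$$
They also give
$$|\Theta_t(\varphi_2,\varphi_1)|\le C\mu_t(\mathbb B(x_1,R/4))\int_{\mathbb B(x_2,\rho)}\frac{d\mu_t}p\le p(x_1)\,e^{-(7R/4-2\rho-o(1))u}.$$
Fixing $r$ large proves (22).

**Step 2: linearisation.** Write $\bar f=f-\mu_t(f)$ and $\xi_t(f)=N^{-1/2}\sum_i\bar f(X_t^i)$. For bounded $f$, each moment of $\xi_t(f)$ is bounded under $\bar{\mathbb P}$, and hence under $\mathbb P$ by (12).

Put $h_j(x,y)=\nabla\varphi_j(x)\cdot\psi(x,y)/p(x)$ and $g_j(y)=\int h_j(x,y)\mu_t(dx)$. These are bounded, and $\mu_t(g_j)=0$. We have
$$\frac1{\sqrt N}\sum_i\nabla\varphi_j(X^i)\cdot\Delta_i-\xi_t(g_j)=\frac1{N^{3/2}}\sum_{i,l}\big[h_j(X^i,X^l)-g_j(X^l)\big]+\frac1{\sqrt N}\sum_i\nabla\varphi_j(X^i)\cdot\Delta_i\Big(1-\frac{n_i}{Np_i}\Big).$$

The kernel $h_j-g_j$ is bounded and centred in each variable. Two applications of Burkholder's inequality show that the double sum is $O(N)$ in $L^n(\bar{\mathbb P})$ for every finite $n$. When $X^i$ lies in the support of $\varphi_j$, we have $p_i\ge c$. On this event, Hoeffding's inequality shows that $1-n_i/(Np_i)$ and $\Delta_i$ are both $O(N^{-1/2})$ in every such norm. By (12), the whole right side is $O(N^{-1/2})$ in $L^2(\mathbb P)$.

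**Step 3: correlations of order $1/N$.** Put $f_j=L_t\varphi_j+g_j$. By Itô's formula and Step 2,
$$\frac d{dt}\mathbb E[\xi_t(\varphi_1)\xi_t(\varphi_2)]=\mathbb E[\xi_t(f_1)\xi_t(\varphi_2)+\xi_t(\varphi_1)\xi_t(f_2)]+\nu_t(\nabla\varphi_1\cdot\nabla\varphi_2)+O(N^{-1/2}),$$
$$\frac d{dt}\mathrm{Cov}_{\mu_t}(\varphi_1,\varphi_2)=\mathrm{Cov}_{\mu_t}(L_t\varphi_1,\varphi_2)+\mathrm{Cov}_{\mu_t}(\varphi_1,L_t\varphi_2)+\mu_t(\nabla\varphi_1\cdot\nabla\varphi_2).$$

Let $\mathcal C_t(f,g)=(N-1)\mathbb E[\bar f(X_t^1)\bar g(X_t^2)]$. By Theorem 3.1 and Pinsker's inequality, $\|\nu_t-\mu_t\|_{TV}\le CN^{-1/2}$. Hence
$$\mathbb E[\xi_t(f)\xi_t(g)]=\mathcal C_t(f,g)+\mathrm{Cov}_{\mu_t}(f,g)+O(N^{-1/2}).$$
Subtract the two evolution equations and integrate, using $\mathcal C_0=0$:
$$\mathcal C_T(\varphi_1,\varphi_2)-\int_0^T\big[\mathcal C_t(f_1,\varphi_2)+\mathcal C_t(\varphi_1,f_2)\big]dt=\int_0^T\big[\Theta_t(\varphi_1,\varphi_2)+\Theta_t(\varphi_2,\varphi_1)\big]dt+O(N^{-1/2}).$$
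By (22), for each large $N$ there are a time $t$ and functions $f,g$, bounded independently of $N$, with $|\mathcal C_t(f,g)|\ge c$.

**Step 4: entropy.** Let $\Xi=M^{-1}\sum_{i\ne l\le M}\bar f(X_t^i)\bar g(X_t^l)$. Then $\bar{\mathbb E}\Xi=0$ and $|\mathbb E\Xi|\ge cM/N$. Up to a bounded term, $\Xi$ is a product of two sums that are uniformly sub-Gaussian under $\bar{\mathbb P}$. Hence $\log\bar{\mathbb E}e^{y\Xi}\le Cy^2$ for $|y|\le c$. The entropy inequality gives
$$H(\nu_t^{M,N}|\mu_t^{\otimes M})\ge y\,\mathbb E\Xi-Cy^2.$$
Take $y=\pm c'M/N$, with the sign of $\mathbb E\Xi$ and with $c'$ small. ∎

**Proof of the lower bound in Theorem 3.2.** Proposition A.8 and the monotonicity in (F1) give $\mathcal H_{M,N}\ge\epsilon_N^{1+\eta}/N$. Proposition A.9 gives $\mathcal H_{M,N}\ge cM/N^2$ for $M\ge2$. For $M=1$ and large $N$, the latter bound follows from the former. Averaging the two bounds finishes the proof. ∎

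### A.8 Proofs of the Corollaries

**Proof of Corollary 4.1.** Put $e_t=a_t+\bar b_t-g_t$, so that $|e_t(x)|\le C(1+|x|)$. As in Song et al. (2021), Girsanov's theorem and data processing give
$$H(\mu_T|\zeta_0)\le H(\mu_0|\zeta_T)+\frac12\int_0^T\|e_t\|_{L^2(\mu_t)}^2dt.$$

Split $\mathbb R^d$ at the radius $C\sqrt{\log N}$. Use the Gaussian tails of $\mu_t$ outside this ball, and the triangle inequality and (F2) inside it. This gives
$$\|e_t\|_{L^2(\mu_t)}\le\|e_t\|_{L^2(\nu_t)}+C\sqrt{H_1(T)\log N}+C/N.$$
Moreover,
$$e_t(X_t^1)=\mathbb E\big[a_t(X^1_t)+b_t(X^1_t,m_t)-g_t(X^1_t)\mid\mathcal F_t^1\big]-\mathbb E[\Delta_1\mid\mathcal F_t^1].$$
By Jensen's inequality and (F1), $\big(\frac12\int_0^T\|e_t\|^2_{L^2(\nu_t)}dt\big)^{1/2}\le\sqrt{\mathcal J_N}+\sqrt{H_1(T)}$. Therefore
$$H(\mu_T|\zeta_0)\le H(\mu_0|\zeta_T)+2\mathcal J_N+CH_1(T)\log N+CN^{-2}.$$
Apply Theorem 3.1 with $M=1$, and absorb the logarithm by decreasing $c$. ∎

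**Proof of Corollary 4.2.** McDiarmid's inequality bounds the probability under $\bar{\mathbb P}$ by $e^{-M\varepsilon^2/2}$. Apply (12) to the indicator of the event. ∎
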